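# On the Convergence of Recursive Kernel Estimators of Regression Functions in Metric Spaces: A Sharp Dimension Threshold, with Applications in Discrimination

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $X$ take values in a separable metric space and have probability measure $\mu$. An estimate of $m(x)=E\{Y|X=x\}$ is *radial* if it uses only the responses and the distances from $x$ to the observations.

We study the recursive kernel estimate of Devroye and Wagner, with a bandwidth that is cut whenever an observation falls near $x$. For bounded $Y$ and a Lipschitz kernel supported on $[0,1]$, it converges w.p.1 at almost every $x$ where its denominator diverges. No differentiation or covering property is assumed. With one fixed tuning, the denominator diverges wherever the local dimension $\log\mu(B(x,r))/\log r$ is at most $c\log_2\log(1/r)$ for some $c<1$ and arbitrarily small $r$. The constant 1 is sharp: at the critical growth there is a noiseless problem on a compact space for which every radial estimate fails.

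We also show that the original estimate, with bandwidths $n^{-1/a}$ and a bounded kernel that is bounded below near 0 and decays fast enough, converges almost everywhere for all integrable $Y$ in every separable space of Hausdorff dimension less than $a$. Strong Bayes risk consistency of the corresponding discrimination rules follows.

## Introduction

Let $(S,\rho)$ be a separable metric space with closed balls $B(x,r)$. Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent, identically distributed pairs in $S\times R$ with $E\{|Y|\}<\infty$, and let $\mu$ be the probability measure of $X$. The regression function $m(x)=E\{Y|X=x\}$ is to be estimated from the first $n$ pairs. We consider the pointwise convergence of an estimate $m_n$ and its error

$$I_n=\int|m_n(x)-m(x)|\,\mu(dx).$$

For $S=R^d$, Devroye and Wagner (1980) introduced the estimate

$$m_n(x)=\frac{\sum_{i=1}^nY_iK(\rho(x,X_i)/h_i)}{\sum_{i=1}^nK(\rho(x,X_i)/h_i)},\tag{1}$$

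written here for a kernel $K$ on $[0,\infty)$, with $0/0=0$. If $f_n(x)$ denotes the denominator, then $m_0=f_0=0$ and

$$\begin{aligned}f_n(x)&=f_{n-1}(x)+K(\rho(x,X_n)/h_n),\\ m_n(x)&=m_{n-1}(x)+f_n^{-1}(x)(Y_n-m_{n-1}(x))K(\rho(x,X_n)/h_n).\end{aligned}\tag{2}$$

They proved that $I_n\to0$ with probability one (w.p.1) when $Y$ is bounded, $X$ has a density, $K$ is bounded with an integrable radial majorant, $h_n\to0$ and $\sum h_n^d=\infty$. Under further conditions on $K$, the density was removed by Krzyżak and Pawlak (1984) and Greblicki and Pawlak (1987). Unbounded $Y$ were treated by Györfi, Kohler and Walk (1998) and Walk (2001). All of this work is Euclidean, and its pointwise part rests on the fact that averages of $m$ over small balls tend to $m(x)$.

In metric spaces that fact can fail (Preiss, 1979). It holds for all measures on a complete separable space exactly when the space has $\sigma$-finite Nagata dimension (Preiss, 1983; Assouad and Quentin de Gromard, 2006). Consistency theorems for kernel and nearest neighbor estimates therefore usually assume a form of it (Abraham, Biau and Cadre, 2006; Cérou and Guyader, 2006; Forzani, Fraiman and Llop, 2012). Pestov (2026) has shown that the $k$-nearest neighbor rule is universally consistent in exactly these spaces, so that it fails even in the Heisenberg group. See also Györfi, Pestov, Walk and Weiss (2026). Tamás and Csáji (2023) obtain $L_2$ consistency for a stochastic approximation estimate in locally compact spaces under a condition on small ball probabilities.

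The rules of Hanneke, Kontorovich, Sabato and Weiss (2021) and of Györfi and Weiss (2021) are consistent in every separable space. They build nets or Voronoi cells, and so use the distances between observations. Kernel and nearest neighbor estimates use less. Call an estimate *radial* if $m_n(x)$ is a Borel function, not depending on $x$, of

$$\rho(x,X_1),Y_1,\dots,\rho(x,X_n),Y_n$$

and possibly of an independent randomization. We ask in how large a space a radial estimate can be consistent for arbitrary measurable $m$. It turns out that (1) reaches the limit, provided that its bandwidth is allowed to tune itself.

Fix positive radii with

$$r_{j+1}\le r_j/2,\qquad j\ge1.\tag{3}$$

At the point $x$, start with $J_1=1$ and use (2) with

$$h_n=r_{J_n},\qquad J_{n+1}=\begin{cases}J_n+1&\text{if }\rho(x,X_n)\le2h_n,\\ J_n&\text{otherwise.}\end{cases}\tag{4}$$

The resulting estimate is radial and stores three numbers at $x$. For it we assume that

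$$Y\text{ is bounded},\tag{5}$$

$$0\le K\le1,\quad K\text{ is Lipschitz with constant }\lambda,\quad K(t)=0\text{ for }t\ge1.\tag{6}$$

For $x$ in the support of $\mu$, put

$$t_j(x)=\frac{\int K(\rho(x,y)/r_j)\,\mu(dy)}{\mu(B(x,2r_j))},\qquad T(x)=\sum_{j=1}^\infty t_j(x).$$

The size of the problem is measured on the scale $\Lambda(r)=\log(1/r)\cdot\log_2\log(1/r)$, where $\log$ is the natural logarithm:

$$\gamma(x)=\liminf_{r\to0}\frac{\log(1/\mu(B(x,r)))}{\Lambda(r)},\qquad\Gamma(S)=\liminf_{r\to0}\frac{\log\mathcal N(S,r)}{\Lambda(r)}.$$

Here $\mathcal N(S,r)$ is the least number of sets of diameter at most $r$ that cover $S$. Note that $\gamma(x)=0$ wherever the lower local dimension of $\mu$ is finite.

**Theorem 1.** *Assume that* (3–6) *hold.*

(i) *For almost all $x(\mu)$, either $T(x)<\infty$ and $f_n(x)$ is bounded w.p.1, or $T(x)=\infty$ and*
$$f_n(x)\to\infty,\qquad m_n(x)\to m(x)\quad w.p.1.$$
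*If $T=\infty$ almost everywhere, then $I_n\to0$ w.p.1.*

(ii) *Suppose in addition that, for some $b>0$,*
$$K(t)\ge b(1-t)\ \text{ on }[0,1],\qquad r_{j+1}=\frac{r_j}{2}\Big(1-\frac1{\log(j+2)}\Big).\tag{7}$$
*Then $T(x)=\infty$ whenever $\gamma(x)<1$. In particular, $I_n\to0$ w.p.1 for every $\mu$ with $\gamma<1$ almost everywhere.*

The triangular and Epanechnikov kernels satisfy (6) and (7). The tuning (7) does not depend on $S$, on $\mu$, or on any dimension. No radial estimate can extend part (ii) to $\gamma\le1$, even one designed for the distribution at hand.

**Theorem 2.** *For every $\eta\in(0,1/2)$ there are a compact metric space $S$ and a distribution with $Y=m(X)\in\{0,1\}$ such that $\Gamma(S)=1$, $\gamma\le1$ everywhere, and*
$$E\{I_n\}\ge\tfrac12-\eta$$
*for every radial estimate and every $n$.*

In finite dimension the bandwidths can be chosen in advance, and (5) can be dropped from the pointwise statement. For some $a>0$, let

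$$h_n>0\text{ be nonrandom, with }nh_n^a\text{ nonincreasing},\tag{8}$$

and let $K$ be a Borel function with

$$0\le K\le1,\qquad K\ge b>0\text{ on }[0,1],\qquad\int_0^\infty\psi(t)t^{a-1}dt<\infty,\tag{9}$$

where $\psi(t)=\sup_{u\ge t}K(u)$. The last condition is the radial majorant condition of Devroye and Wagner with $a$ in place of $d$. The window and Gaussian kernels are allowed.

**Theorem 3.** *Assume that* (8) *and* (9) *hold and that $E\{|Y|\}<\infty$.*

(i) *For estimate* (1), *$m_n(x)\to m(x)$ w.p.1 at almost all $x(\mu)$ for which*
$$\sum_{n=1}^\infty\mu(B(x,h_n))=\infty.\tag{10}$$
*If $Y$ is bounded and* (10) *holds almost everywhere, then $I_n\to0$ w.p.1.*

(ii) *If $h_n=n^{-1/a}$ and $S$ has Hausdorff dimension less than $a$, then* (10) *holds almost everywhere for every $\mu$.*

*Remark 1 (The Series and the Factor 2).* Up to the shape of $K$, the series $T$ adds the ratios $\mu(B(x,r))/\mu(B(x,2r))$ over the radii $r_j$. The example of Theorem 2 can be modified so that, for dyadic $r$, these ratios eventually exceed any prescribed summable sequence. Also, Theorem 1(i) is false if the factor 2 in (4) and in $t_j$ is replaced by any $\sigma\in[1,2)$. Both claims are checked after the proof of Theorem 2.

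*Remark 2 (Related Methods).* Estimate (1) adds over many scales before it divides, and this is what makes differentiation unnecessary. Hochman (2013) likewise found that most scales are good in the ratio ergodic theorem for groups of polynomial growth. In finite dimension, Vitali's covering lemma is enough to exploit this. In the range of Theorem 1 the $t_j$ may tend to 0, so that there are no doubling scales at all. We then use a square function inequality (Lemma 1).

Lemma 1 is proved with a chain of Metropolis type, in the spirit of the martingale method of Rota (1962) and Stein (1970). Waiting for the first observation in each of a sequence of shrinking neighborhoods is a device used by Morvai, Yakowitz and Györfi (1996). The example of Theorem 2 descends from those of Davies (1971) and Preiss (1979).

*Remark 3 (Rates).* No rates of convergence are claimed. The bandwidths (4) use few of the observations and serve to locate the threshold. Theorem 3 covers the customary polynomial bandwidths.

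## An Application in Discrimination

Let $Y\in\{1,\dots,M\}$, and let $g_n(x)$ be a class $i$ that maximizes

$$\sum_{j\le n:\,Y_j=i}K(\rho(x,X_j)/h_j).\tag{11}$$

Write $L_n$ for the probability that $g_n(X)\ne Y$ given the data, and $L^*$ for the Bayes probability of error. Let $\pi_i(x)=P\{Y=i|X=x\}$, and let $\pi_{ni}$ be the estimate (1) computed from the indicators of $\{Y_j=i\}$. Inequality (19) of Devroye and Wagner (1980), whose proof uses no property of $R^d$, states that

$$0\le L_n-L^*\le2\sum_{i=1}^M\int|\pi_{ni}(x)-\pi_i(x)|\,\mu(dx).\tag{12}$$

**Theorem 4.**

(i) *Let $S$ be a countable union of sets $S_k$, each of which has finite Hausdorff dimension or satisfies $\Gamma(S_k)<1$. For the rule* (11) *with* (4), (6) *and* (7), *$L_n\to L^*$ w.p.1 for every distribution of $(X,Y)$.*

(ii) *For every $\eta\in(0,1/2)$ there are a compact $S$ with $\Gamma(S)=1$ and a two-class problem with $L^*=0$ in which every radial rule has $E\{L_n\}\ge\frac12-\eta$ for all $n$.*

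(iii) *If $S$ has Hausdorff dimension less than $a$, then for the rule* (11) *with $h_n=n^{-1/a}$ and* (9), *$L_n\to L^*$ w.p.1 for every distribution of $(X,Y)$.*

Parts (i) and (iii) both apply to the Heisenberg group, where the $k$-nearest neighbor rule is not universally consistent.

## Proofs

The complement of the support of $\mu$ is a null set and is discarded, so all balls of positive radius have positive measure. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mu)$. We use Kolmogorov's strong law in the following form (Loève, 1963): if the $\xi_j$ are independent, $b_j\uparrow\infty$ and $\sum\operatorname{Var}\{\xi_j\}/b_j^2<\infty$, then $b_n^{-1}\sum_{j\le n}(\xi_j-E\{\xi_j\})\to0$ w.p.1.

Under (3) and (6), put

$$K_j(x,y)=K(\rho(x,y)/r_j),\qquad p_j(x)=\mu(B(x,2r_j)),$$

$$A_j\varphi(x)=\frac1{p_j(x)}\int K_j(x,y)\varphi(y)\,\mu(dy),\qquad T_J=\sum_{j\le J}t_j.$$

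Thus $t_j=A_j1$, and $A_j\varphi(x)=0$ wherever $t_j(x)=0$.

**Lemma 1.** *Let $S$ be complete, let* (3) *and* (6) *hold, and let $\varphi\in L_2(\mu)$. There are a random point $Z$ with probability measure $\mu$ and random variables $U_j\to\varphi(Z)$ w.p.1 such that*

$$\sum_{j=1}^\infty E\left\{\frac{(A_j\varphi(Z)-t_j(Z)U_{j+1})^2}{t_j(Z)}\right\}\le252\,\lambda\|\varphi\|^2.$$

*Proof.* We construct a Markov chain that moves from coarse to fine scales. Let

$$w_j(x,y)=\frac{I_{\{\rho(x,y)\le r_j\}}}{\max\{\mu(B(x,r_j)),\,\mu(B(y,r_j))\}}.$$

This function is symmetric, and $\int w_j(x,y)\mu(dy)\le1$. Moreover,

$$w_j(z,y)\ge1/p_j(x)\quad\text{if }\rho(x,y),\ \rho(x,z),\ \rho(z,y)\le r_j,\tag{13}$$

because $B(y,r_j)$ and $B(z,r_j)$ then lie in $B(x,2r_j)$.

Let $P_j$ be the transition that moves from $x$ to $y$ with density $\frac12w_j(x,y)$ with respect to $\mu$, and otherwise stays at $x$. It preserves $\mu$ and is self-adjoint on $L_2(\mu)$. With $\Delta F=F(y)-F(z)$, we have

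$$\langle(I-P_j)F,G\rangle=\frac14\iint w_j(y,z)\,\Delta F\,\Delta G\,\mu(dy)\mu(dz).\tag{14}$$

For $G=F$ the right side lies between 0 and $\|F\|^2$. Hence $0\le P_j\le I$, and therefore

$$(I-P_j)^2\le I-P_j\le I-P_j^2.\tag{15}$$

Let $Z_1$ have measure $\mu$, and let $Z_{j+1}$ be obtained from $Z_j$ by $P_j$. Since $\rho(Z_j,Z_{j+1})\le r_j$, the chain converges to a point $Z$ with $\rho(Z_j,Z)\le2r_j$. Every $Z_j$ has measure $\mu$, and so has $Z$. Define

$$F_j(z)=E\{\varphi(Z)|Z_j=z\},\qquad U_j=F_j(Z_j).$$

By the Markov property, $U_j=E\{\varphi(Z)|Z_1,\dots,Z_j\}$ and $F_j=P_jF_{j+1}$. The martingale $U_j$ tends to $\varphi(Z)$ w.p.1 and in mean square. Also $\varphi(Z_j)\to\varphi(Z)$ in mean square: this is clear for bounded continuous $\varphi$, and follows in general by approximation. Thus $\|F_j-\varphi\|\to0$.

Put

$$\delta_j=E\{(U_{j+1}-U_j)^2\}=\|F_{j+1}\|^2-\|P_jF_{j+1}\|^2.$$

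Then $\sum\delta_j\le\|\varphi\|^2$, and (14) and (15) give

$$\|F_{j+1}-F_j\|^2\le\delta_j,\qquad\iint w_j(y,z)(\Delta F_{j+1})^2\mu(dy)\mu(dz)\le4\delta_j.\tag{16}$$

We first replace $\varphi$ by $F_{j+1}$. Fix $l>j$ and $x$, and write $\Delta K=K_j(x,y)-K_j(x,z)$. Since $F_{l+1}-F_l=(I-P_l)F_{l+1}$, formula (14) yields

$$p_j(x)A_j(F_{l+1}-F_l)(x)=\frac14\iint w_l(y,z)\,\Delta K\,\Delta F_{l+1}\,\mu(dy)\mu(dz).$$

Now $\iint w_l|\Delta K|\,d\mu\,d\mu\le2p_j(x)t_j(x)$. By the Cauchy–Schwarz inequality,

$$\frac{(A_j(F_{l+1}-F_l)(x))^2}{t_j(x)}\le\frac1{8p_j(x)}\iint w_l(y,z)|\Delta K|(\Delta F_{l+1})^2\mu(dy)\mu(dz).$$

Where $w_l(y,z)>0$ we have $|\Delta K|\le\lambda r_l/r_j\le\lambda2^{j-l}$. Also $\Delta K=0$ unless $y$ or $z$ lies in $B(x,r_j)$. Hence (13), applied to the pairs $x,y$ and $x,z$, gives

$$|\Delta K|/p_j(x)\le\lambda2^{j-l}(w_j(x,y)+w_j(x,z)).$$

Integrating over $x$ and using (16), we obtain

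$$\int\frac{(A_j(F_{l+1}-F_l))^2}{t_j}\,d\mu\le\lambda2^{j-l}\delta_l.$$

The series $\varphi-F_{j+1}=\sum_{l>j}(F_{l+1}-F_l)$ converges in $L_2(\mu)$, so $A_j$ can be applied termwise at each $x$. The inequalities of Minkowski and Cauchy–Schwarz then give

$$\begin{aligned}\sum_j\int\frac{(A_j(\varphi-F_{j+1}))^2}{t_j}\,d\mu&\le\lambda\sum_j\Big(\sum_{l>j}2^{(j-l)/2}\delta_l^{1/2}\Big)^2\\&\le\lambda\Big(\sum_{k\ge1}2^{-k/2}\Big)^2\sum_l\delta_l\le6\lambda\|\varphi\|^2.\end{aligned}\tag{17}$$

Next we compare $A_jF_{j+1}(Z)$ with $t_j(Z)U_{j+1}$. Again by Cauchy–Schwarz,

$$\frac{(A_jF_{j+1}(Z)-t_j(Z)U_{j+1})^2}{t_j(Z)}\le\int\frac{K_j(Z,y)}{p_j(Z)}(F_{j+1}(y)-U_{j+1})^2\mu(dy).\tag{18}$$

If $K_j(Z,y)>0$, there is an integer $k\ge1$ with

$$2^{1-k}\le1-\rho(Z,y)/r_j<2^{2-k}.$$

For this $k$ we have $K_j(Z,y)\le\lambda2^{2-k}$ and $\rho(Z,Z_{j+k})\le2^{1-k}r_j$. The three points $Z$, $Z_{j+k}$, $y$ are thus within $r_j$ of each other. By (13), for every $y$,

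$$\frac{K_j(Z,y)}{p_j(Z)}\le4\lambda\sum_{k\ge1}2^{-k}w_j(Z_{j+k},y).\tag{19}$$

For each $k$, split $F_{j+1}(y)-U_{j+1}$ into

$$[F_{j+1}(y)-F_{j+1}(Z_{j+k})]+[F_{j+1}(Z_{j+k})-F_{j+k}(Z_{j+k})]+[U_{j+k}-U_{j+1}].$$

Since $Z_{j+k}$ has measure $\mu$, (16) and the orthogonality of martingale increments show that

$$E\Big\{\int w_j(Z_{j+k},y)(F_{j+1}(y)-U_{j+1})^2\mu(dy)\Big\}\le3\Big(4\delta_j+k\sum_{j<l<j+k}\delta_l\Big).$$

The sum of the right side over $j$ is at most $3(4+k^2)\|\varphi\|^2$. By (19), the expectations of (18) therefore add up to at most

$$12\lambda\sum_{k\ge1}2^{-k}(4+k^2)\|\varphi\|^2=120\lambda\|\varphi\|^2.$$

Together with (17) and $(u+v)^2\le2u^2+2v^2$, this proves the lemma. Q.E.D.

The next lemma takes the place of the differentiation theorem.

**Lemma 2.** *Let $S$ be any separable metric space, let* (3) *and* (6) *hold, and let $\varphi\in L_2(\mu)$. For almost all $x(\mu)$ with $T(x)=\infty$,*

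$$\frac1{T_J(x)}\sum_{j\le J}A_j\varphi(x)\to\varphi(x)\quad\text{as }J\to\infty.\tag{20}$$

*Proof.* The measure $\mu$ and the Borel function $\varphi$ extend to the completion of $S$, so we may assume that $S$ is complete. By Lemma 1,

$$Q=\sum_j\frac{(A_j\varphi(Z)-t_j(Z)U_{j+1})^2}{t_j(Z)}<\infty\quad\text{w.p.1}.$$

By Cauchy–Schwarz,

$$\Big|\sum_{j\le J}A_j\varphi(Z)-\sum_{j\le J}t_j(Z)U_{j+1}\Big|\le(Q\,T_J(Z))^{1/2}.$$

On the event $T(Z)=\infty$, Toeplitz's lemma shows that $T_J(Z)^{-1}\sum_{j\le J}t_j(Z)U_{j+1}\to\varphi(Z)$ w.p.1. Hence $Z$ avoids, w.p.1, the Borel set on which $T=\infty$ and (20) fails. Since $Z$ has measure $\mu$, that set is null. Q.E.D.

*Proof of Theorem 1.* Fix $x$. Let $\tau_0=0$, and let $\tau_j$ be the first $n>\tau_{j-1}$ with $X_n\in B(x,2r_j)$. These times are finite w.p.1. The pairs $(X_{\tau_j},Y_{\tau_j})$ are independent, and the $j$-th is distributed as $(X,Y)$ given $X\in B(x,2r_j)$. All other observations receive weight zero.

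Put $W_j=K_j(x,X_{\tau_j})$. For $\tau_J\le n<\tau_{J+1}$,

$$f_n(x)=\sum_{j\le J}W_j,\qquad f_n(x)m_n(x)=\sum_{j\le J}W_jY_{\tau_j}.$$

Furthermore, $E\{W_j\}=t_j(x)$ and $E\{W_jY_{\tau_j}\}=A_jm(x)$. If $T(x)<\infty$, then $\sum W_j$ has finite mean, and $f_n(x)$ is bounded w.p.1.

Let $T(x)=\infty$. By (5) and (6), the variances of $W_j$ and $W_jY_{\tau_j}$ are at most a constant times $t_j(x)$. Since $\sum t_j/(1+T_j)^2\le1$, the strong law gives, w.p.1,

$$\frac1{T_J(x)}\sum_{j\le J}W_j\to1,\qquad\frac1{T_J(x)}\sum_{j\le J}(W_jY_{\tau_j}-A_jm(x))\to0.$$

Lemma 2 with $\varphi=m$ now proves the pointwise assertion. As $m_n$ and $m$ are uniformly bounded, the assertion about $I_n$ follows from Fubini's theorem and dominated convergence (Devroye and Wagner, 1980, Lemma 1).

For (ii), write $\varepsilon_j=1/\log(j+2)$. Then $2r_{j+1}=(1-\varepsilon_j)r_j$, so $K_j(x,\cdot)\ge b\varepsilon_j$ on $B(x,2r_{j+1})$. Hence $t_j\ge b\varepsilon_jp_{j+1}/p_j$. By the inequality between the arithmetic and geometric means,

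$$T_J(x)\ge b\varepsilon_J\sum_{j\le J}\frac{p_{j+1}(x)}{p_j(x)}\ge b\varepsilon_JJ\,p_{J+1}(x)^{1/J}.\tag{21}$$

Let $\gamma(x)<c<1$. There are arbitrarily small $r$ with $\mu(B(x,r))\ge e^{-c\Lambda(r)}$. For such an $r$, choose $J$ with $2r_{J+2}<r\le2r_{J+1}$. Since $\log(1/r_j)\sim j\log2$, we have $\Lambda(r)\sim J\log J$. Thus $p_{J+1}(x)^{1/J}\ge J^{-c-o(1)}$, and (21) gives $T_J(x)\ge J^{1-c-o(1)}$ for infinitely many $J$. Therefore $T(x)=\infty$. Q.E.D.

**Lemma 3.** *Let $\omega$ be continuous and increasing near 0, with $\omega(0)=0$. Let $S'\subset S$ have Hausdorff measure zero for the gauge $\omega$. Then the points $x\in S'$ such that $\mu(B(x,r))\le\omega(r)$ for all small $r$ lie in a $\mu$-null set.*

*In particular, $\gamma\le\Gamma(S')$ almost everywhere on any set $S'$, and $\gamma=0$ almost everywhere on any set of finite Hausdorff dimension.*

*Proof.* This is the usual mass distribution argument. Let $E_\delta$ consist of the $x\in S'$ for which the bound holds for all $r<\delta$. A set of diameter $r<\delta$ that meets $E_\delta$ lies in a ball of measure at most $\omega(r)$. Summing over covers of $S'$ shows that $E_\delta$ has outer measure zero.

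For the last assertions take $\omega=e^{-c\Lambda}$. The corresponding Hausdorff measure of $S'$ vanishes if $c>\Gamma(S')$. It vanishes for every $c>0$ if $S'$ has finite Hausdorff dimension. Finally, $\gamma(x)>c$ implies that $\mu(B(x,r))\le\omega(r)$ for all small $r$. Q.E.D.

*Proof of Theorem 2.* We build a space in which the pair $(\rho(x,X),Y)$ has the same distribution for most $x$, whatever the value of $m(x)$.

We begin with the masses. Let $q_j=\lceil Aj\log^2(j+1)\rceil$, where $A$ is so large that $\sum_{j\ge1}1/q_j\le\eta$. Put

$$\ell_1=1,\qquad\ell_{j+1}=\ell_j/q_j,\qquad d_j=q_jq_{j+1},\qquad\theta_j=(d_{j+1}-1)\ell_{j+3}/\ell_j.$$

Then $0<\theta_j<1/q_j$. A vector in $R^2$ will record the masses of the labels 0 and 1, and $|\cdot|$ denotes the $l_1$ norm. Let $e_j=(1,0)$ for even $j$ and $e_j=(0,1)$ for odd $j$.

Since $\sum\theta_j\le\eta$, the contraction principle provides a bounded solution of

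$$z_j=e_j+\sum_{k\ge0}\theta_{j+2k}z_{j+2k+3},\qquad j\ge1.\tag{22}$$

Both coordinates of each $z_j$ are positive, and $1\le|z_j|\le1/(1-\eta)$. Define

$$v_j=\ell_jz_j\quad(j\ge1),\qquad u_j=(d_{j+1}-1)v_{j+3}\quad(j\ge0).$$

From (22) we get $z_j=z_{j+2}+\theta_jz_{j+3}$, that is, $v_j=d_jv_{j+2}+u_j$ for $j\ge1$. The vectors $D_j=v_{j+1}-v_{j+2}-u_j$ therefore satisfy

$$D_j+D_{j+1}=v_{j+1}-d_{j+1}v_{j+3}-u_{j+1}=0.$$

They also tend to 0, so they all vanish:

$$v_{j+2}+u_j=v_{j+1},\qquad j\ge0.\tag{23}$$

Next we define the space. For $j\ge1$, let $C_j$ consist of

- the infinite words $(i_0,i_1,\dots)$ with $1\le i_k\le d_{j+2k}$, called *ends*;
- the finite initial segments of such words, including the empty one, followed by a symbol $H_0$ or $H_1$, called *hubs*.

According to its first letter, $C_j$ splits into two top hubs and $d_j$ copies of $C_{j+2}$. Points in different copies are placed at distance $2^{-j}$. Each top hub is placed at distance $2^{-j-1}$ from every other point of $C_j$. Within a copy, the same rule is applied with $j+2$.

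The ends of $C_j$ receive the label $j\bmod2$ and total mass $\ell_j$, spread by the uniform product measure. The top hub $H_y$ receives the label $y$ and the mass given by the corresponding coordinate of $u_j$. The other hubs are treated by the rule for $C_{j+2}$. This is consistent because $\ell_j=d_j\ell_{j+2}$. By (22), the mass vector of $C_j$ is

$$\ell_je_j+\sum_{k\ge0}\frac{\ell_j}{\ell_{j+2k}}u_{j+2k}=v_j.$$

Let $S$ consist of $s$ copies of $C_1$, $sq_1$ copies of $C_2$, and two further hubs with labels 0, 1 and mass vector $u_0$. These two hubs are at distance $1/2$ from each other and from the copies of $C_2$. All other distances between different parts are 1.

At every level, the distance between points in different parts depends only on the parts and lies in an interval $[r,2r]$, while the parts have diameter at most $r$. Hence the triangle inequality holds. Every sequence in $S$ has a subsequence that is constant or converges to an end, so $S$ is compact. Normalize the mass to obtain $\mu$, and let $Y$ be the label of $X$.

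Let $x$ be an end and $i\ge1$. There are two cases.

- If $x$ lies in a copy of $C_i$, then $B(x,2^{-i})$ is that copy, with mass vector $v_i$.
- Otherwise $x$ lies in a copy of $C_{i+1}$. Then $B(x,2^{-i})$ is that copy together with the top hubs of the surrounding $C_{i-1}$, or of $S$ if $i=1$. Its mass vector is $v_{i+1}+u_{i-1}$, which equals $v_i$ by (23).

All positive distances are of the form $2^{-i}$ with $i\ge0$. It follows that the distribution of $(\rho(x,X),Y)$ is the same for all ends $x$. For a radial estimate, $m_n(x)$ is therefore distributed as one random variable $\zeta_n$ at all ends.

Before normalization, the ends of each label have mass $s$, and $S$ has mass at most $(2s+1)/(1-\eta)$. For large $s$, consequently,

$$E\{I_n\}\ge\frac{s(1-\eta)}{2s+1}E\{|\zeta_n|+|\zeta_n-1|\}\ge\frac{s(1-\eta)}{2s+1}\ge\frac12-\eta.$$

It remains to compute the dimensions. We have $\log(1/\ell_j)\sim j\log j\sim\Lambda(2^{-j})$. Thus $\gamma=1$ at the ends, while $\gamma=0$ at the hubs, which are atoms. The space contains $s/\ell_i$ copies of $C_i$. Covering it by the copies of $C_j$ and $C_{j+1}$ and the remaining hubs gives $\mathcal N(S,2^{-j})=O(1/\ell_{j+1})$. So $\Gamma(S)\le1$, and equality follows from Lemma 3. Q.E.D.

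We now check Remark 1. Apart from the computation of dimensions, the construction works for any positive integers $q_j$ with $\sum1/q_j\le\eta$. At an end,

$$\frac{\mu(B(x,2^{-j-1}))}{\mu(B(x,2^{-j}))}\ge\frac{1-\eta}{q_j},$$

and at a hub this ratio is eventually 1. The $q_j$ can be chosen so that the right side eventually exceeds any given summable sequence.

For the second claim, take the triangular kernel and $r_j=\kappa2^{-j}$ with $1<\kappa<2/\sigma$. In the space just constructed, $B(x,\sigma r_j)=B(x,2^{-j})$. Every observation that advances $J_n$ then has weight at least $1-1/\kappa$. The denominator diverges everywhere, but the estimate is radial and so is not consistent.

For the rest of the paper until the proof of Theorem 4, assume (8) and (9). We now write $K_i(x,y)=K(\rho(x,y)/h_i)$, and $C$ denotes constants depending only on $a$ and $K$. Put

$$N(r)=1+\#\{i:h_i\ge r\},\qquad G_n(r)=\min\{n+1,N(r)\},$$

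$$s_n(x)=\int G_n(\rho(x,y))\,\mu(dy)=1+\sum_{i\le n}\mu(B(x,h_i)).$$

Let $r>0$, $t\ge1$ and $k=N(r)$, so that $h_k<r$. If $i\ge k$ and $h_i\ge r/t$, then (8) gives $i\le k(h_k/h_i)^a\le kt^a$. Hence

$$N(r/t)\le2t^aN(r),\qquad G_n(r/t)\le2t^aG_n(r).\tag{24}$$

Let $\psi_0=1$ and $\psi_l=\psi(2^{l-1})$ for $l\ge1$. Then $K(t)\le\psi(t)\le\psi_l$ for the least $l\ge0$ with $t\le2^l$. By (9), $\sum_l\psi_l2^{la}<\infty$.

**Lemma 4.** *For all $y\in S$ and $v\ge0$,*

$$\int\sum_{i=1}^\infty\min\Big\{1,\Big(\frac{vK_i(x,y)}{s_i(x)}\Big)^2\Big\}\,\mu(dx)\le Cv.$$

*Proof.* The first step is the weak maximum principle for quasimetric kernels (compare Quinn and Verbitsky, 2018, Lemma 3.5). Fix $t\ge1$ and an integer $n_0$. Let $n(x)$ be the largest $n\in\{0,\dots,n_0\}$ with $s_n(x)\le t$, and put $u(x)=G_{n(x)}(\rho(x,y))$.

The function $u$ takes finitely many values. Let $x^*$ maximize it. For every $z$ we have $u(z)\le n(x^*)+1$ and

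$$u(z)\le N(\max\{\rho(x^*,y),\rho(z,y)\})\le N(\rho(x^*,z)/2).$$

By (24), $u(z)\le2^{a+1}G_{n(x^*)}(\rho(x^*,z))$. Therefore $\int u\,d\mu\le2^{a+1}t$. Using (24) again and letting $n_0\to\infty$, we find that

$$\int\#\{i:s_i(x)\le t,\ \rho(x,y)\le2^lh_i\}\,\mu(dx)\le C2^{la}t.$$

Now group the indices $i$ by the $j\ge0$ with $2^j\le s_i(x)<2^{j+1}$ and by the least $l\ge0$ with $\rho(x,y)\le2^lh_i$. The integral in the lemma is at most

$$C\sum_{l\ge0}2^{la}\sum_{j\ge0}2^j\min\{1,(v\psi_l)^24^{-j}\}\le4Cv\sum_{l\ge0}\psi_l2^{la}.\qquad\text{Q.E.D.}$$

**Lemma 5.** *Let $(X,V),(X_1,V_1),\dots$ be independent and identically distributed with $V\ge0$, and let*

$$R(x)=\sup_n\frac1{s_n(x)}\sum_{i\le n}K_i(x,X_i)V_i.$$

*Then $\int P\{R(x)>3\varepsilon\}\,\mu(dx)\le CE\{V\}/\varepsilon$ for every $\varepsilon>0$.*

*Proof.* By homogeneity take $\varepsilon=1$. Fix $x$, and let $\xi_i$ equal $K_i(x,X_i)V_i$ when this is at most $s_i(x)$, and 0 otherwise. Consider the event that some $\xi_i\ne K_i(x,X_i)V_i$, or that

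$$\sup_n\Big|\sum_{i\le n}(\xi_i-E\{\xi_i\})/s_i(x)\Big|>1.$$

By Kolmogorov's inequality, its probability is at most

$$\sum_iE\big\{\min\{1,(K_i(x,X)V/s_i(x))^2\}\big\}.$$

By Lemma 4, the integral of this bound over $x$ is at most $CE\{V\}$. Off the event, summation by parts gives, for all $n$,

$$\sum_{i\le n}K_i(x,X_i)V_i\le2s_n(x)+\sum_{i\le n}E\{\xi_i\}.\tag{25}$$

Let $\varphi(y)=E\{V|X=y\}$. As in Nazarov, Treil and Volberg (1998), use the modified maximal function

$$\varphi^*(x)=\sup_r\frac1{\mu(B(x,5r))}\int_{B(x,r)}\varphi\,d\mu,$$

where $r$ runs over the numbers $2^lh_i$. Any family of balls with bounded radii has a disjoint subfamily whose fivefold enlargements cover its union (Heinonen, 2001, Theorem 1.2). Applying this for $l\le l_0$ and letting $l_0\to\infty$, we obtain $\mu\{\varphi^*>t\}\le E\{V\}/t$. By (24),

$$\sum_{i\le n}E\{\xi_i\}\le\varphi^*(x)\sum_l\psi_l\sum_{i\le n}\mu(B(x,5\cdot2^lh_i))\le C\varphi^*(x)s_n(x).$$

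The last sum in (25) is thus at most $s_n(x)$ for all $n$, except for $x$ in a set of measure at most $CE\{V\}$. Q.E.D.

*Proof of Theorem 3.* Let $D$ be the set where (10) holds. For $x\in D$, the strong law gives

$$s_n(x)^{-1}\sum_{i\le n}I_{\{\rho(x,X_i)\le h_i\}}\to1\quad\text{w.p.1}.$$

Hence $\liminf f_n(x)/s_n(x)\ge b$ w.p.1.

Given $\varepsilon>0$, choose a level $c$ and a bounded continuous function $g$ such that

$$Y'=YI_{\{|Y|\le c\}}-E\{YI_{\{|Y|\le c\}}|X\}+g(X)$$

satisfies $E\{|Y-Y'|\}\le\varepsilon^2$. Then $Y'$ is bounded, its regression function is $g$, and $\int|m-g|\,d\mu\le\varepsilon^2$. Define $Y_i'$ from $(X_i,Y_i)$ in the same way.

Lemma 4 with $v=1$ shows that $\sum_iE\{K_i(x,X)^2\}/s_i(x)^2<\infty$ for almost all $x$. By the strong law, for almost all $x\in D$,

$$f_n(x)^{-1}\sum_{i\le n}K_i(x,X_i)(Y_i'-g(X_i))\to0\quad\text{w.p.1}.$$

For each $\delta>0$, the observations outside $B(x,\delta)$ have total weight at most

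$$\sum_i\psi(\delta/h_i)\le\sum_l\psi_lN(\delta2^{-l})\le CN(\delta)<\infty.$$

Since $f_n(x)\to\infty$ and $g$ is bounded and continuous, it follows that

$$f_n(x)^{-1}\sum_{i\le n}K_i(x,X_i)g(X_i)\to g(x)\quad\text{w.p.1}.$$

With $V=|Y-Y'|$ in Lemma 5, we conclude that for almost all $x\in D$, w.p.1,

$$\limsup_n|m_n(x)-m(x)|\le R(x)/b+|g(x)-m(x)|.$$

The right side exceeds $(3/b+1)\varepsilon$ on a set of $(P\times\mu)$-measure at most $(C+1)\varepsilon$. Letting $\varepsilon\to0$ proves the pointwise assertion. For bounded $Y$, the convergence of $I_n$ follows as in Theorem 1.

For (ii), suppose that $\sum\mu(B(x,n^{-1/a}))<\infty$. The terms are nonincreasing, so $n\mu(B(x,n^{-1/a}))\to0$. Thus $\mu(B(x,r))\le r^a$ for all small $r$. By Lemma 3 with $\omega(r)=r^a$, such points form a null set. Q.E.D.

*Proof of Theorem 4.* In case (i), Lemma 3 shows that $\gamma<1$ almost everywhere for every $\mu$. Apply Theorem 1 to each class indicator and use (12). Part (iii) follows from Theorem 3 in the same way.

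For (ii), take the distribution of Theorem 2, with the classes named 0 and 1. Then $L^*=0$. A radial rule $g_n$ is a radial estimate of $m$, and $L_n=\int|g_n-m|\,d\mu$. Q.E.D.
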